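# The Price of Disjointness in Connected k-Center: Polylogarithmic for Directed Graphs, Polynomial in log log n for Undirected Graphs

Claude

*Autonomous unpublished manuscript*

The Connected k-Center (CkC) problem asks for a partition of a graph into k connected clusters of small radius in a separate attribute metric. Its relaxation CkC′ lets clusters overlap. We study the gap between the two problems, and the approximability of CkC, in terms of the number n of nodes. For directed graphs, where each cluster must be reachable from its center, we construct instances with gap Ω((log n/log log n)^{1/3}) and prove that approximation within a factor of this order is NP-hard. The construction rests on a Borsuk–Ulam theorem. We then show that no such construction exists for the original, undirected problem. There the gap is at most (log log n)^{3+o(1)} in every metric, and a randomized polynomial algorithm achieves ratio O((log log n)^6). The previous general upper bound was O(log² k).

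Additional Key Words and Phrases: Connected clustering, NP-hardness, approximation algorithms, topological methods, network decomposition

## 1. INTRODUCTION

Ge et al. [2008] introduced the CkC problem to cluster entities that are described both by attributes and by a network. Clusters must be compact in the attributes and connected in the network. If clusters may overlap, the problem has a 2-approximation. The difficulty comes from bridge nodes, which several clusters need but only one can have.

Ge et al. measured this difficulty by the gap between the optimal disjoint and overlapping radii, and placed it between 2.64 and 3. The upper bound was refuted by Drexler et al. [2024], who proved bounds of Ω(log log k) and O(log² k). As functions of the input size, these bounds are exponentially far apart.

### 1.1 Motivating Questions

How does the gap grow with the size of the network? And does the answer survive the extensions proposed in the conclusion of Ge et al.? We consider two of those extensions: nonsymmetric relationships, such as citations, and limits on the length of paths within a cluster. In the original model the gap turns out to be polynomial in log log n. Either extension raises it to at least a power of log n.

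### 1.2 Contributions and Outline

We prove the following results.

(1) For directed graphs, the gap can be Ω((log n/log log n)^{1/3}), with attributes in the maximum norm. The same gap occurs in undirected graphs if both problems are subject to the same hop limit.

(2) Directed CkC is NP-hard to approximate within c(log n/log log n)^{1/3} for some constant c > 0, even if the centers are given.

(3) For undirected graphs without a hop limit, the gap is at most (log log n)^{3+o(1)} in every metric, and there is a randomized polynomial O((log log n)^6)-approximation. Hence the known doubly logarithmic gap can be improved at most polynomially in terms of n.

Section 2 reviews related work. Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 lists what remains open.

## 2. RELATED WORK

### 2.1 Connected Clustering

Ge et al. [2008] proved that undirected CkC is NP-hard to approximate within 2 − ε. Drexler et al. [2024] gave an O(log² k)-approximation, which merges overlapping clusters along a layered partition of the centers, and an example with gap Ω(log log k). Eube and Röglin [2025] proved Ω(log* k)-hardness of approximation.

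Undirected instances are a special case of directed ones, so these lower bounds also apply to directed graphs. We know of no stronger published bounds there. Our algorithm improves on O(log² k) whenever log k = ω((log log n)³).

### 2.2 Topology and Distributed Algorithms

Our lower bound uses the index of a free group action [Matoušek 2003]. Describing partial knowledge by iterated subdivisions is an idea from the theory of wait-free computation [Herlihy and Shavit 1999].

Our upper bound borrows random shifts from Linial and Saks [1993] and Miller et al. [2013], repeated sampling from Gfeller and Vicari [2007], and short local identifiers from Linial [1992] and Chang et al. [2019]. Its overall plan, a randomized reduction followed by a deterministic local algorithm, resembles shattering [Barenboim et al. 2016]. In our setting, however, the remaining components can be large. We control only how many sets of small diameter are needed to cover them locally.

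## 3. PROBLEM DEFINITION AND COMPLEXITY ANALYSIS

### 3.1 Preliminaries and Problem Definition

*Definition 3.1.* An instance consists of a graph G = (V, E) with n nodes, an integer k ≤ n, and an attribute for each node in a metric space. We write ρ(u, v) for the distance between the attributes of u and v; distinct nodes may have equal attributes.

A *cluster* is a node set with a center from which all its nodes can be reached by paths inside the set. If G is directed, the paths must be directed. The radius of a cluster is the largest ρ-distance from the center to a member. The CkC problem is to partition V into k clusters, and the CkC′ problem is to cover V by k clusters, minimizing the maximum radius. The optima are denoted by opt and opt′, and the *gap* is opt/opt′.

Let p be a prime, and let E_d be the join of d + 1 copies of the discrete space Z_p, with Z_p acting on all copies simultaneously. The *index* ind Y of a finite complex Y with a free Z_p-action is the least d for which an equivariant continuous map Y → E_d exists. We set ind ∅ = −1. We use the following facts [Matoušek 2003, Section 6.2]:

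(F1) ind E_d = d.

(F2) If Y maps equivariantly to a free complex of dimension d, then ind Y ≤ d.

(F3) If the vertices of Y are split into two invariant sets, inducing subcomplexes Y′ and Y″, then ind Y ≤ ind Y′ + ind Y″ + 1. This is the join inequality, applied to Y ⊆ Y′ ∗ Y″.

### 3.2 Lower Bound for the Gap in Directed Graphs

We begin with the idea. A bridge between two neighboring positions lets only one cluster pass, so one position gets served from its neighbor's side. On a ring of p positions, repeated bridges can drag a cluster far from its center. A clustering can prevent this by choosing a place on the ring where the dragging stops.

We therefore supply many nearby rings, twisted so that these choices cannot be made consistently. The key point is that O(p³) bridges always suffice to exhibit a long drag. We can then afford to include every arrangement of that size.

THEOREM 3.2. *For infinitely many n, there is a directed instance with n nodes and integer attribute vectors under the maximum norm such that opt′ = O(1) and opt = Ω((log n/log log n)^{1/3}).*

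Fix a prime p ≥ 5, and put d = p² and ω = e^{2πi/p}. The instance is built in three steps.

(1) *Positions.* Let Σ = {xω^j : 0 ≤ x ≤ p, j ∈ Z_p} ⊂ ℂ. This is a star with p legs, which we divide into edges of length 1. Give ℂ^{d+1} the norm ‖z‖ = max_i |z_i|. The points of Σ^{d+1} of norm p form a d-dimensional cubical complex. Let K be its barycentric subdivision, and call the vertices of K *positions*.

The map g(z) = ωz generates a free Z_p-action on K. Dividing z by the sum of the |z_i| is an equivariant homeomorphism onto E_d, so ind K = d. Every simplex has diameter at most 1. For every position z and every integer a with |a| ≤ p/2,

$$4|a|\;\le\;\|z-g^a z\|=2p\sin(\pi|a|/p)\;\le\;2\pi|a|.\tag{1}$$

There are at most (2p² + 1)^{d+1} cubical cells, each containing 2^{O(d log d)} simplices. Thus K has 2^{O(p² log p)} simplices.

Two positions are *close* if one lies in a simplex τ and the other in gτ. By (1), close positions are distinct and at distance less than 8.

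(2) *Terms.* Every position z is a *term*, with label λ(z) = z. If t and t′ are terms with close labels, then the ordered pair (t, t′) is a term with label λ(t).

A term is *admissible* if it has at most (d + 1)p distinct subterms, itself included, and all positions occurring in it lie in τ ∪ gτ ∪ … ∪ g^{p−1}τ for one simplex τ. Subterms of admissible terms are admissible. Also, (t, t′) is admissible exactly when (t′, t) is.

(3) *Graph.* Create one node for each admissible term t, with attribute λ(t). For each unordered pair {t, t′} such that (t, t′) is admissible, create a *bridge* with attribute λ(t) or λ(t′). The bridge has incoming arcs from t and t′, and outgoing arcs to (t, t′) and (t′, t). Let k be the number of positions.

An admissible term is specified by a simplex τ and a list of O(p³) subterms. Each entry is one of at most p(d + 1) positions, or a pair of earlier entries. Therefore

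$$n\le 2^{O(p^3\log p)},\tag{2}$$

and the graph can be constructed within a time bound of the same form.

For each position z, the terms labeled z and the bridges that they point to form a cluster centered at z. These clusters cover the graph, so opt′ ≤ 8.

Now consider a CkC solution. The positions have no incoming arcs, so they are exactly the k centers. Let c(t) be the center of the cluster containing t. A bridge shares its cluster with one of its inputs and with both of its outputs. Hence, for every admissible (t, t′),

$$c((t',t))=c(t)\quad\text{or}\quad c((t,t'))=c(t').\tag{3}$$

LEMMA 3.3. *Let c map admissible terms to positions, fix every position, and satisfy (3). Then ‖λ(t) − c(t)‖ ≥ 2p − 3 for some t.*

PROOF. Suppose not. Say that t *has drift a at* a simplex τ of K if λ(t) ∈ τ and c(t) ∈ g^{−a}τ. This property is preserved when τ is enlarged. Put h = (p − 1)/2. By (1), a term with drift h or −h would satisfy ‖λ(t) − c(t)‖ ≥ 4h − 1 = 2p − 3. So no such term exists.

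Let sd denote barycentric subdivision. For a vertex or simplex u of sd^r K, let car(u) be the smallest simplex of K containing it.

For r = 0, …, p − 2, we construct an invariant subcomplex Y_r of sd^r K. Each vertex u of Y_r will carry two admissible terms t_u, t′_u and two integers a_u, b_u, all depending only on the orbit of u. It will also carry residues i_u, j_u ∈ Z_p with i_{gu} = i_u − 1 and j_{gu} = j_u − 1. It suffices to define these data at one vertex of each orbit. We maintain four invariants:

(a) ind Y_r ≥ d − r(p − 1).

(b) t_u has drift a_u at g^{i_u}car(u), and t′_u has drift −b_u at g^{j_u}car(u).

(c) 0 ≤ a_u, b_u < h and a_u + b_u ≥ r.

(d) For every simplex σ of Y_r, the terms carried by its vertices have at most (d + 1)(r + 1) distinct subterms altogether. All positions in them lie in translates of car(σ) under the action.

Start with Y_0 = K. At one position z of each orbit, set t_z = t′_z = z and a_z = b_z = i_z = j_z = 0.

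Suppose that Y_r has been constructed and r < p − 2. Call a simplex σ of Y_r *productive* if the numbers a_u for u ∈ σ are not all equal, or if {i_u : u ∈ σ} = Z_p. This property is invariant under g. Let Y_{r+1} be the subcomplex of sd Y_r induced by the productive simplices.

An unproductive σ determines a nonempty proper subset {−i_u : u ∈ σ} of Z_p. This assignment is equivariant and respects inclusion. It therefore maps the subcomplex induced by the unproductive simplices to the complex of chains of nonempty proper subsets of Z_p. The latter has dimension p − 2, and its action is free because p is prime. By (F2) and (F3), ind Y_{r+1} ≥ ind Y_r − (p − 1), which gives (a).

Next, choose one productive σ from each orbit and define its data.

*Case 1: a_u > a_v for some u, v ∈ σ.* Give σ the data t_u, a_u, i_u and t′_v, b_v, j_v. Then a_u + b_v ≥ r + 1. Invariant (b) holds because car(σ) contains car(u) and car(v).

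*Case 2: all a_u are equal.* Choose any v ∈ σ. Since σ is productive, some u ∈ σ has i_u = j_v − 1. Write t = t_u, t′ = t′_v and τ = g^{i_u}car(σ). Then t has drift a_u at τ, the term t′ has drift −b_v at gτ, and a_u + b_v ≥ r. The two labels are close, and (t, t′) is admissible by (d). By (3), one of the following holds:

- c((t′, t)) = c(t). Then (t′, t) has drift a_u + 1 at gτ. Give σ this term in place of t, together with t′.
- c((t, t′)) = c(t′). Then (t, t′) has drift −(b_v + 1) at τ. Give σ the term t, together with this term in place of t′.

In both cases the residues record the indicated translates of car(σ), and the sum of the two integers is at least r + 1. The increased integer stays below h because drift ±h does not occur. This proves (b) and (c).

A simplex of Y_{r+1} is a chain σ_0 ⊂ … ⊂ σ_m with m ≤ d. All old terms used along the chain are carried by vertices of the single simplex σ_m. Each member of the chain adds at most one new subterm and no new position. This proves (d).

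By (a), Y_{p−2} has a vertex u. By (c), p − 2 ≤ a_u + b_u ≤ 2h − 2 = p − 3, a contradiction. □

PROOF OF THEOREM 3.2. We have opt′ ≤ 8 and opt ≥ 2p − 3. By (2), p = Ω((log n/log log n)^{1/3}). Finally, replace all real and imaginary parts by integers within distance 1, and use the maximum norm on ℝ^{2d+2}. This changes distances by at most a factor √2 and an additive 2. □

COROLLARY 3.4. *Theorem 3.2 also holds for undirected graphs if, in both problems, every node must be within H hops of its center inside its cluster, where H is part of the input.*

PROOF. The graph above is acyclic. Let the level of a node be the length of a longest directed path ending there, and let H exceed all levels. Subdivide arcs so that each raises the level by one; a subdivision node takes the attribute of the tail. Attach to every original node a pendant path ending at level H, with that node's attribute. Attach a second such path to every position, and forget all directions.

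The overlapping solution extends to this graph and obeys the hop limit. In a disjoint solution, the tip of a pendant path at a position z can only be served from that path or from z. There are two such paths at each of the k positions, so the centers are exactly the positions.

A path of at most H hops from a center to a tip must raise the level at every step. So every original node is reached from its center along original arcs inside its cluster. Thus (3) holds, and Lemma 3.3 applies. □

### 3.3 Inapproximability Result for Directed Graphs

We now replace each bridge by a gadget that lets both clusters pass exactly when an NP-complete instance has a solution.

THEOREM 3.5. *For some constant c > 0, directed CkC is NP-hard to approximate within c(log n/log log n)^{1/3}. This holds for the maximum norm, even if the centers are given.*

PROOF. Given a directed graph F with distinct terminals x_1, x_2, y_1, y_2, it is NP-complete to decide whether there are node-disjoint paths from x_1 to y_1 and from x_2 to y_2 [Fortune et al. 1980]. By adding pendant arcs, we may assume that the x_i have no incoming arcs and the y_i have no outgoing arcs. We may also assume that y_i is reachable from x_i, and delete all nodes reachable from neither x_1 nor x_2.

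Let F have N nodes, and take the largest prime p with p³ log p ≤ log N. In the instance of Section 3.2, replace each bridge {t, t′} by a private copy of F with

x_1 = t, x_2 = t′, y_1 = (t, t′), y_2 = (t′, t).

Its other nodes receive the attribute of the bridge. By (2), the reduction is polynomial and p = Θ((log n/log log n)^{1/3}). The positions are still forced to be the centers.

Suppose the disjoint paths exist. Assign every term to its label, and the two paths in each copy to λ(t) and λ(t′). Attach the other nodes of the copy, one at a time, to the cluster of an assigned predecessor. The radius is at most 8.

Suppose they do not exist, and consider any feasible solution. In each copy, y_i is reached inside its cluster by a path in the copy that starts at x_1 or x_2. If the path to y_1 starts at x_2, or the path to y_2 starts at x_1, then (3) holds. Otherwise the two paths intersect, so all four terminals share a cluster and (3) holds again. By Lemma 3.3, the radius is at least 2p − 3.

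Rounding the attributes as before leaves a ratio of Ω(p) between the two cases. □

## 4. APPROXIMATION ALGORITHMS

In this section, G is undirected and there is no hop limit, unless stated otherwise.

THEOREM 4.1. *Every undirected metric instance satisfies opt ≤ (log log n)^{3+o(1)}·opt′. A CkC solution of radius O((log log n)^6)·opt′ can be found in randomized polynomial time, with high probability.*

The proof exploits one feature of undirected graphs: a cluster that touches a connected set anywhere can absorb all of it. We first assign a sparse random family of paths. This family touches the connected sets that are spread widely in the metric, and we absorb them. What remains is locally easier to cover, which allows a denser family in the next phase.

### 4.1 Partial Clusterings

Compute a 2-approximate CkC′ solution [Drexler et al. 2024, Lemma 8 of the arXiv version]. If its radius is 0, growing disjoint clusters from its centers along edges of length 0 solves CkC. Otherwise, scale the metric so that its radius is 1/2. Every node u then has a path of diameter at most 1 to a center. Fix these paths, and delete all edges of length greater than 1.

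Diameters and closed balls B(x, r) refer to ρ. We assume that n is large and put L = ⌈log₂ log₂ n⌉.

We grow disjoint connected clusters from the centers. Let U be the set of unassigned nodes. For u ∈ U, let P_u be the part of its fixed path before the first assigned node. Within each lemma, U and P_u refer to the state at its start. The *cost* of a step is the increase in the maximum radius. If fewer than k clusters result, we split off non-center leaves of spanning trees as singletons.

We repeatedly use the following *absorption rule*. Disjoint connected subsets of U, each of diameter at most D and adjacent to an assigned node, can all be assigned at cost D + 1. Indeed, each set can join the cluster of that neighbor.

*Definition 4.2.* The set U is *(s, M, D)-coverable* if every connected subset of U of diameter at most D can be covered by M sets of diameter at most s. An *(s, M, D)-partition* is a partition of U into parts of diameter at most s, such that every connected subset of U of diameter at most D meets at most M parts.

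Neither the covering sets nor the parts need be connected. We always have s ≥ 1.

### 4.2 Reducing the Local Covering Number

We use the generalized Hölder inequality of Finner [1992] in the following form. Let each event A_u be determined by a subset of a family of independent variables. Give the events weights y_u ≥ 0 such that, for each variable, the events using it have total weight at most 1. Then Pr[⋂ A_u] ≤ ∏ Pr[A_u]^{y_u}.

LEMMA 4.3. *Given an (s, M, 40)-partition and any D ≥ 1, we can assign nodes at cost O(s + D) so that the remaining set is (s + 40, O(M^{1/8} log² n), D)-coverable. The step succeeds with probability at least 1 − n^{−2}. The step and the covers are computable in polynomial time.*

PROOF. Define a graph J on U by joining each u to all nodes of P_u, and let δ be the hop distance in J. For a part F, put F⁺ = {u : δ(u, F) ≤ 19}. This set has diameter at most s + 38.

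The nodes within 19 hops of u, together with the paths that define these hops, form a connected subset of U of diameter at most 38. Hence u lies in at most M of the sets F⁺.

*Random cells.* Put q = 1/⌈(2M)^{1/16}⌉. Each part F independently draws ξ_F ∈ {0, …, 18}, with Pr[ξ_F ≥ j] = q^j for 0 ≤ j ≤ 18. A node u joins the *cell* of the part maximizing the score ξ_F − δ(u, F), with ties broken by a fixed order. Its own part has a nonnegative score, so cells have diameter at most s + 36.

Call u *safe* if all its J-neighbors are in its cell. This event depends only on the variables ξ_F with u ∈ F⁺.

With probability at least 1 − Mq^{16} ≥ 1/2, all these variables are at most 15. In such an outcome, raise the variable of the winning part by 2. This makes u safe, since each score changes by at most 1 along an edge of J. The operation is injective, because the winner is unchanged, and it multiplies the probability of the outcome by q². Thus u is safe with probability at least θ = q²/2 = Ω(M^{−1/8}).

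*Rich sets.* Put m = 3 ln n/θ. Call X ⊆ U *rich* if its nodes can be given nonnegative weights of total at least m, with weight at most 1 in every F⁺. This can be tested by linear programming. By Finner's inequality, a fixed rich set has no safe node with probability at most (1 − θ)^m ≤ n^{−3}.

Before drawing the variables, set U′ = U. While some component of some graph G[U′ ∩ B(x, D)], x ∈ V, is rich, remove that component from U′. The removed sets are disjoint, connected, and of diameter at most 2D. With probability at least 1 − n^{−2}, each of them contains a safe node.

*Assignment.* If u is safe, then P_u lies in one cell. Within each cell, every component of the union of these paths is adjacent to an assigned node. Absorb all these components, at cost O(s).

Each removed set X is connected and now contains an assigned node. So every component of its unassigned part has an assigned neighbor. Absorb these components as well, at cost O(D).

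All remaining nodes lie in U′. A connected set of them with diameter at most D lies in a component of some G[U′ ∩ B(x, D)], which is not rich. By linear programming duality, it has a fractional cover by sets F⁺ of value less than m. The greedy algorithm then finds a cover by at most m(1 + ln n) of these sets [Lovász 1975]. □

The covers of different sets may be unrelated. The next lemma combines them into one partition without increasing s.

LEMMA 4.4. *If U is (s, M, 4D + 8Ls)-coverable, then it has an (s, O(M² log n), D)-partition. Given access to the covers, we can find one in polynomial time with probability at least 1 − n^{−2}.*

PROOF. Put R = D + 2Ls. For u ∈ U, let Λ(u) be the set of all a ∈ U such that a and u lie in the same component of G[U ∩ B(a, R)]. This is reachability in the sense of Ge et al. [2008, Definition 4.3]. The union of these components is connected and has diameter at most 4R. So we can fix a partition of Λ(u) into at most M *groups* of diameter at most s.

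Let β = 15 ln n and b_j = 4β·n^{2^{−j}}, so that b_j = 2√(βb_{j−1}). For j = 1, …, L, draw a sample Z_j ⊆ V that contains each node independently with probability √(β/b_{j−1}).

These samples define a thinning of any set Λ = Λ_0 ⊆ V. An element of Λ_{j−1} survives in Λ_j if it lies in Z_j, or if no element of Λ_{j−1} ∩ Z_j is within distance s of it. By induction, every element of Λ is within distance js of Λ_j, and whether a ∈ Λ_j depends only on Λ ∩ B(a, js).

Suppose that a group has at most b_{j−1} survivors before step j. If one of them is sampled, only sampled ones survive. By the Chernoff bound, more than b_j are sampled with probability at most e^{−β/3} = n^{−5}. If there are more than b_j survivors, the probability that none is sampled is at most e^{−2β}. A union bound over the at most n² groups and L steps shows that, with probability at least 1 − n^{−2},

|Λ(u)_L| ≤ M·b_L ≤ 8βM for all u.

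Since u ∈ Λ(u), we can choose a label ℓ(u) ∈ Λ(u)_L within distance Ls of u.

Let X ⊆ U be connected with diameter at most D, and let u, v ∈ X. For every a ∈ B(v, 2Ls), we have X ⊆ B(a, R). So Λ(u) and Λ(v) agree on B(v, 2Ls). This ball contains B(ℓ(v), Ls), and hence ℓ(v) ∈ Λ(u)_L. Thus at most 8βM labels occur on X.

All nodes labeled a lie in one component of G[U ∩ B(a, R)]. They can therefore be split into at most M parts of diameter at most s. The set X meets at most 8βM² of the resulting parts. □

### 4.3 Assigning the Remaining Nodes

Sampling stops helping once M is polylogarithmic in n. We finish with a deterministic local rule.

A *(χ, Δ, T)-rule for N* colors the vertices of any graph with distinct identifiers from {1, …, N}, using χ colors. The color of a vertex depends only on the subgraph induced by its T-hop neighborhood, with its identifiers. Any two vertices in a monochromatic component must be within Δ hops of each other. Deterministic distributed network decomposition gives the following rules; smaller graphs can be padded with isolated vertices.

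(R1) χ, Δ = O(log N) and T = log² N·(log log N)^{O(1)} [Ghaffari and Grunau 2024, Theorem 1.1].

(R2) χ = O(log N), Δ = O(log² N) and T = O(log⁵ N) [Ghaffari et al. 2021, Theorem 2.1]. This algorithm consists of explicit counting and comparison steps, and can be simulated in polynomial time.

We use (R1) only to prove existence.

LEMMA 4.5. *Take a (χ, Δ, T)-rule for N = ⌈M log₂ n⌉⁴, with Δ ≥ 1. Put η = 2s + 3 and H = 2(T + Δ + 1). Given an (s, M, 20ηH)-partition, all of U can be assigned at cost O(sχΔ). This takes polynomial time if the rule does.*

PROOF. We first define a coloring of every set Λ ⊆ V with |Λ| ≤ M. Let Γ(Λ) be the graph joining elements of Λ at distance at most η, and identify V with {1, …, n}.

For a ∈ Λ, take the least prime π that divides no difference a − b with b ≠ a within H hops of a. Fewer than x = ⌈M log₂ n⌉ primes are excluded, so π ≤ x². Give a the identifier (π, a mod π). There are at most N possible identifiers, and vertices within H hops receive different ones. Color each a by applying the rule to its T-hop neighborhood.

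This coloring has two properties:

(i) The color of a depends only on Λ ∩ B(a, 2ηH).

(ii) A monochromatic walk in Γ(Λ) starting at a stays within Δ hops of a.

Property (i) holds because T + H ≤ 2H. For (ii), the subgraph within T + Δ + 1 hops of a has distinct identifiers. Running the rule on this subgraph reproduces all colors within Δ + 1 hops of a. So a monochromatic walk cannot reach hop distance Δ + 1.

Next we color U. Choose a representative in each part, and let ℓ(u) represent the part of u. Put R = 5ηH. Let Λ(u) consist of the representatives a such that some component of G[U ∩ B(a, R)] contains both u and a node v with ℓ(v) = a.

The union of these components is connected and has diameter at most 4R, so |Λ(u)| ≤ M. Also ℓ(u) ∈ Λ(u). Give u the color that ℓ(u) has in Λ(u).

Consider nodes u_0, …, u_j of one color such that consecutive paths P_{u_i} intersect or are adjacent. Consecutive nodes are then at distance at most 3. We claim, by induction on j, that

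ρ(u_0, u_j) ≤ ηΔ + 2s.

By the induction hypothesis, the union of these paths is a connected subset of B(u_0, ηΔ + 2s + 4) ⊆ B(u_0, ηH). It therefore lies in B(a, R) for every a ∈ B(u_0, 4ηH). So all the sets Λ(u_i) agree on B(u_0, 4ηH).

This ball contains every B(ℓ(u_i), 2ηH). By (i), all ℓ(u_i) belong to Λ(u_0) and have the same color there. Consecutive ones are at distance at most 2s + 3 = η. Property (ii) now gives the claim.

For each color, let W be the union of the paths P_u over the nodes u of that color. Every component of G[W] has diameter O(sΔ) and is adjacent to an initially assigned node. Process the colors in order. At its turn, every component of the unassigned part of W has an assigned neighbor, so W can be absorbed at cost O(sΔ). □

PROOF OF THEOREM 4.1. The singletons form a (1, n, 40)-partition. Given an (s, M, 40)-partition, a *phase* applies Lemma 4.3 with D = 160 + 8L(s + 40), and then Lemma 4.4. It costs O(Ls) and produces an (s + 40, M′, 40)-partition with

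M′ = O(M^{1/4} log⁵ n).

After L phases, we have s = O(L) and M = O(log⁷ n). The cost so far is O(L³).

Run one more phase, with a larger diameter parameter. The new values s = O(L) and M = O(log⁷ n) do not depend on that parameter. So N, η and H in Lemma 4.5 are determined in advance, and log N = O(L). Lemma 4.3 with D = 80ηH + 8Ls, followed by Lemma 4.4, gives an (s, M, 20ηH)-partition. Lemma 4.5 then completes the clustering.

The final radius is O(L³ + LT + LχΔ), and the failure probability is O(L/n²). The radius is L³(log L)^{O(1)} with (R1), and O(L⁶) with (R2). Since opt′ ≥ 1/4, both statements follow. □

### 4.4 Tightness

The gap of Ω(log log k) due to Drexler et al. [2024] shows that Theorem 4.1 has the right form. We include a short version of this known bound to make its dependence on n explicit.

PROPOSITION 4.6. *For infinitely many n, there is an undirected metric instance with gap at least log₂ log₂ n − O(1).*

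PROOF. For t = m, …, 1, let Q_t = q_{t+1}⋯q_m and q_t = Q_t + 1. Let X = [q_1] × ⋯ × [q_m] and k = |X| < 2^{2^m}.

For each x ∈ X, create a path consisting of a source x, nodes x^{(1)}, …, x^{(m)}, and a sink x. Here x^{(t)} is x with coordinate t replaced by ∗, and equal words x^{(t)} are the same node. Take k + 1 copies of this graph that share only the sources, and use the Hamming distance. Then opt′ ≤ 1 and n = O(mk²).

In a disjoint solution, some copy has no center among its private nodes. Choose x_1, x_2, … successively. The Q_t nodes of layer t with prefix x_1…x_{t−1} in this copy meet at most Q_t clusters. Choose x_t different from coordinate t of all their centers.

The cluster of the resulting sink x passes through each of these m node sets. Its center therefore differs from x in every coordinate, so opt ≥ m. □

*Remark.* The layering method of Drexler et al. bounds the directed gap by O(log² n). Scale so that each node has a directed path of diameter at most 1 from a center. Color the graph joining nodes at distance at most 2 with O(log n) colors, so that monochromatic components have diameter O(log n) [Linial and Saks 1993]. Paths belonging to different components of one color are disjoint. Growing the current clusters along them assigns that color at cost O(log n).

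Table I summarizes the bounds.

**Table I. Worst-Case Bounds for General Metrics**

| | Lower bound | Upper bound |
|---|---|---|
| Undirected gap | Ω(log log n) (known) | (log log n)^{3+o(1)} |
| Undirected approximation | Ω(log* k), NP-hard (known) | O((log log n)^6), randomized |
| Directed gap | Ω((log n/log log n)^{1/3}) | O(log² n) (known method) |
| Directed approximation | Ω((log n/log log n)^{1/3}), NP-hard | not studied here |

## 5. CONCLUSION

The worst-case price of disjointness is polynomial in log log n for the model of Ge et al., and polylogarithmic in n for its directed extension. Approximability separates in the same way: unless NP ⊆ BPP, no randomized polynomial algorithm can extend our undirected guarantee to directed graphs.

The exact exponents remain open. For the gap, they lie between 1 and 3 in the undirected case and between 1/3 and 2 in the directed case. We have not improved the NP-hardness factor for undirected graphs. It would be interesting to know whether it reaches Ω(log log n).
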